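# HÖLDER THRESHOLDS FOR MODIFIED INCOMPLETE FACTORIZATION STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rough the coefficients of a diffusion problem may be before modified incomplete factorizations lose their $O(h^{-1})$ condition number. The setting is the Dirichlet problem on a cube, with a uniform grid, the lexicographic ordering and no fill-in. For coefficients with Hölder exponent $\alpha$, the dynamic strategy of Beauwens gives $\kappa=O(h^{-\gamma})$. Here $\gamma=\max(1,2-4\alpha)$ for a scalar coefficient and box integration, $\gamma=\max(1,2-2\alpha)$ for a scalar coefficient sampled at edge midpoints, and $\gamma=2/(1+\alpha)$ for orthotropic coefficients. In the worst case over each class, no choice of the diagonal factor improves this order by more than a factor $\ln h^{-1}$. The thresholds are therefore $\alpha=\frac14$, $\frac12$ and $1$.

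**Key words.** Preconditioning, modified incomplete factorization, eigenvalue bounds, nonsmooth coefficients

## 1. Introduction

Let $A=D-E-F$ be a Stieltjes matrix, with $D$ diagonal, $F$ strictly upper triangular and $E=F^t$. A modified incomplete factorization without fill-in has the form $B=(P-E)P^{-1}(P-F)$, and a *strategy* is a rule for computing the diagonal matrix $P$. For discrete elliptic problems, a good strategy reduces the order of

$$\kappa=\nu_{\max}(B^{-1}A)/\nu_{\min}(B^{-1}A)$$

from $h^{-2}$ to $h^{-1}$. This goes back to Dupont, Kendall and Rachford [6], Axelsson [1] and Gustafsson [8]. Dynamic rules are developed in [2, 3, 12], their robustness is analyzed in [11], and local estimates on graphs are given in [9].

Notay [10] compares four strategies and finds that the one of Beauwens [3], called there Strategy no 2, applies most widely. His explanation is that its requirement, condition (5.2) of [10], is met by discrete elliptic problems. That condition asks the weights of the edges entering and leaving a node to balance up to $O(h)$, outside a small exceptional set. It thus presupposes piecewise Lipschitz coefficients, as do all the $O(h^{-1})$ bounds for variable coefficients known to us. For Hölder exponent $\alpha$, the same argument gives only $O(h^{\alpha-2})$.

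This suggests two questions. How much regularity does Strategy no 2 really need? And when it fails, could another strategy succeed?

We answer both for the Dirichlet problem on a cube, ordered lexicographically. For a scalar coefficient and box integration, $\alpha=\frac14$ is enough. With midpoint sampling the threshold is $\frac12$, and for orthotropic coefficients it is $1$. Below these thresholds we find the exact worst-case exponent, which is smaller than $2-\alpha$ whenever $0<\alpha<1$. Strategy no 2 attains it with its usual parameter, without knowledge of $\alpha$, and no diagonal factor gives a smaller one. By contrast, Strategies no 3 and 4 of [10] may be worse than no preconditioning when $\alpha<\frac12$.

The results are stated in section 2. Section 3 replaces the balance condition by a weighted one, and section 4 constructs the weight. Section 5 contains the bounds valid for all strategies, and section 6 compares the strategies.

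Several tools are borrowed. The view of the triangular factors as parabolic operators is found, for instance, in [7]. Section 4 uses discrete forms of the freezing of coefficients along a flow (see [5]) and of Young's estimate for Stieltjes sums [13]. Section 5 exploits the classical fact that a fine laminate behaves anisotropically [4].

**General terminology and notation.** We write $e$ for the vector of ones and $e_k$ for the unit vectors of $\mathbb Z^d$. Inequalities between vectors are componentwise, and $\preceq$ is the order of quadratic forms. Further, $\|u\|_A^2=u^tAu$, $\rho$ is the spectral radius, and $\|\cdot\|$ is the supremum norm or the induced operator norm. The positive constants $c,C,N_0$ depend only on the quantities $d,\alpha,\eta$ introduced below.

## 2. Discrete problems and factorization strategies

Consider $-\sum_{k=1}^d\partial_k(a_k\partial_ku)$ on $\Omega=(0,1)^d$, $d\ge2$, with Dirichlet conditions. Fix $0\le\alpha\le1$ and $\eta>0$. The coefficients are *admissible* if, on $\bar\Omega$,

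$$1\le a_k\le1+\eta,\qquad |a_k(x)-a_k(x')|\le\eta\,|x-x'|^\alpha. \tag{2.1}$$

Up to scaling, this covers all positive Hölder continuous coefficients. We extend them to $\mathbb R^d$ by composition with the projection onto $\bar\Omega$, which preserves (2.1).

Let $h=1/N$. The unknowns are attached to the nodes of $\{1,\dots,N-1\}^d$, ordered lexicographically, and vectors are extended by zero to $\mathbb Z^d$. The matrix $A$ is defined by

$$u^tAu=\sum_{i\in\mathbb Z^d}\sum_{k=1}^d w_k(i)\,\big(u(i+e_k)-u(i)\big)^2 .$$

In the *midpoint scheme*, $w_k(i)=a_k(h(i+\frac12e_k))$. In the *box scheme*, $w_k(i)$ is the mean of the values of $a_k$ at the centres of the $2^{d-1}$ cells containing the edge $(i,i+e_k)$. In both schemes $Ae\ge0$ and $A\succeq ch^2I$, and the maximal length of an increasing path in the graph of $A$ is $\ell=d(N-2)$.

We distinguish three cases, "scalar" meaning $a_1=\dots=a_d=a$.

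| Case | Coefficients | Scheme | $\gamma$ |
|---|---|---|---|
| I | scalar | box | $\max(1,\,2-4\alpha)$ |
| II | scalar | midpoint | $\max(1,\,2-2\alpha)$ |
| III | any admissible | either | $2/(1+\alpha)$ |

Without fill-in, and with $e$ as row sum vector, the strategies of [10] compute $P=\operatorname{diag}(p_j)$ from the provisional values

$$p_j^{(0)}=a_{jj}-\sum_{i<j}F_{ij}\,\frac{f_i}{p_i},\qquad f=Fe. \tag{2.2}$$

**ALGORITHM 1** (Strategy no 2). *Given $0<\tau<1$, set successively $p_j=\max(p_j^{(0)},f_j/\tau)$ if row $j$ of $F$ has at least two nonzero entries, and $p_j=p_j^{(0)}$ otherwise.*

Our negative results concern all preconditioners

$$B=(P-E)\,W^{-1}(P-F), \tag{2.3}$$

where $P$ and $W$ are arbitrary positive diagonal matrices. This family contains the factorizations without fill-in for every row sum vector and every perturbation. It also contains IC(0), its relaxed variants and SSOR.

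**THEOREM 1.** *In each of the Cases I, II and III, the following holds for $N\ge N_0$.*

(1) *For all admissible coefficients, Algorithm 1 with $\tau=1-\ell^{-1}$ gives $\kappa\le Ch^{-\gamma}$.*

(2) *For each $N$ there are admissible coefficients such that every preconditioner (2.3) has $\kappa\ge c\,h^{-\gamma}/\ln N$.*

(3) *There are admissible coefficients, independent of $N$, such that every preconditioner (2.3) has $\kappa\ge c\,h^{-\gamma}/\ln^3N$ whenever $N$ is a power of $2$.*

*If $\gamma=1$, then (2) and (3) hold with $a_k\equiv1$ and without the logarithms.*

Note that $\eta$ may be as small as we wish. The failure below the thresholds does not require a large contrast.

## 3. A lower eigenvalue bound for Strategy no 2

In this section, $A$ is any irreducible positive definite Stieltjes matrix with $Ae\ge0$, and $B=(P-E)P^{-1}(P-F)$ with $P$ positive. We use three facts.

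(a) Algorithm 1 produces a positive $P$ with $p_j\ge f_j$, and $\nu_{\max}(B^{-1}A)\le1/(1-\tau)$ [10, Corollary 1]. The inequality $p_j\ge f_j$ holds for any rule with $p_j\ge p_j^{(0)}$, by induction in (2.2).

(b) If $\Delta=\operatorname{diag}(p_j-p_j^{(0)})$, then $B\preceq A+\Delta$. Indeed, $B-A-\Delta$ has zero row sums and nonnegative offdiagonal entries. This is the classical argument of [6, 8].

(c) If $p_i\ge f_i$ for all $i$, then

$$\big|\,\|u\|_B-n_P(u)\big|\le\|u\|_A,\qquad n_P(u)^2=\sum_i\frac{(p_i-f_i)^2}{p_i}\,u_i^2 . \tag{3.1}$$

To see this, write $((P-F)u)_i=(p_i-f_i)u_i+\sum_jF_{ij}(u_i-u_j)$. By the Cauchy–Schwarz inequality,

$$\sum_i\frac1{p_i}\Big(\sum_jF_{ij}(u_i-u_j)\Big)^2\le\sum_{i,j}F_{ij}(u_i-u_j)^2\le u^tAu ,$$

and (3.1) is the triangle inequality.

**THEOREM 2.** *Let $\varepsilon=1-\tau$. Assume that a vector $\phi$ with $e\le\phi\le Ke$, $K\varepsilon\le\frac12$, and a nonnegative diagonal matrix $\Delta$ satisfy*

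$$\varepsilon\big(f_j\phi_j-(E\phi)_j\big)-(Ae)_j\le\Delta_{jj}\qquad\text{for all }j. \tag{3.2}$$

*Then Algorithm 1 gives*

$$\nu_{\min}(B^{-1}A)^{-1}\le10+2\,\rho\big(A^{-1}(\Delta+2K^2\varepsilon^2D)\big). \tag{3.3}$$

*Proof.* Let $\tilde\Delta=\Delta+2K^2\varepsilon^2D$, and let $\tilde B$ be the factorization with this fixed perturbation, so that $\tilde p_j=\tilde p_j^{(0)}+\tilde\Delta_{jj}$. We claim that $\tilde p_j>0$ and $f_j/\tilde p_j\le1-\varepsilon\phi_j$.

Assume this for $i<j$. Since $a_{jj}=(Ae)_j+f_j+(Ee)_j$, (2.2) and (3.2) give

$$\tilde p_j\ge f_j+(Ae)_j+\varepsilon(E\phi)_j+\tilde\Delta_{jj}\ge f_j(1+\varepsilon\phi_j)+2K^2\varepsilon^2a_{jj}.$$

The claim follows, because $f_j\le a_{jj}$ and $(1-t)^{-1}\le1+t+2t^2$ for $0\le t\le\frac12$.

In particular, $\tilde p_j\ge f_j/\tau$. As (2.2) is nondecreasing in each $p_i$, a second induction gives $p_j\le\tilde p_j$. The function $p\mapsto(p-f_i)^2/p$ increases for $p\ge f_i$, so $n_P\le n_{\tilde P}$. By (c) and (b),

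$$\|u\|_B\le\|u\|_{\tilde B}+2\|u\|_A\le\Big(2+\sqrt{1+\rho(A^{-1}\tilde\Delta)}\Big)\|u\|_A .$$

Squaring gives (3.3). □

For $\phi=e$ and $\varepsilon=\ell^{-1}$, the left hand side of (3.2) is the one in condition (5.2) of [10]. The algorithm does not use $\phi$, so it benefits from the best choice automatically.

## 4. Construction of the weight

Return to the grid problem, and set

$$w=\sum_kw_k,\qquad q_k=w_k/w,\qquad (Tm)(j)=\sum_kq_k(j-e_k)\,m(j-e_k).$$

Thus $T$ transports mass along the random walk that steps from $i$ to $i+e_k$ with probability $q_k(i)\ge c$. We need to know for how long a uniform density stays roughly uniform.

**PROPERTY 1.** *There is $c_0=c_0(d,\alpha,\eta)>0$ such that, for all admissible coefficients, the functions $m_n=T^n1$ on $\mathbb Z^d$ satisfy*

$$\|m_n-1\|\le\tfrac12\qquad\text{for }0\le n\le c_0h^{\gamma-2}.$$

*Proof in Cases II and III.* Put $\delta=h^\alpha$. We have

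$$|q_k(i)-q_k(i')|\le C\delta\,|i-i'|^\theta,$$

with $\theta=\alpha$ in Case III. In Case II this holds with $\theta=0$, because $|q_k-1/d|\le C\delta$. In both cases $h^{\gamma-2}\le\delta^{-2/(1+\theta)}$.

Assume the result for all indices less than $n$, and fix $j$. Define $\xi_0=j$ and $\xi_{s+1}=\xi_s-\sum_k\bar q_k^{\,s}e_k$, where $\bar q_k^{\,s}=q_k(\lfloor\xi_s\rfloor)$. Let $X_0=j$, and let $X_{s+1}=X_s-e_k$ with probability $\bar q_k^{\,s}$, the steps being independent. Then $\mathbb EX_s=\xi_s$ and $\mathbb E|X_s-\xi_s|^2\le s$.

For $0\le s<n$, the functions $\psi_k=(q_k-\bar q_k^{\,s})\,m_{n-s-1}$ have zero sum. Therefore

$$\mathbb E\,m_{n-s}(X_s)-\mathbb E\,m_{n-s-1}(X_{s+1})=\sum_k\mathbb E\,\psi_k(X_s-e_k)=\sum_{k\ge2}\mathbb E\big[\psi_k(X_s-e_k)-\psi_k(X_s-e_1)\big].$$

Since $|\psi_k(i)|\le C\delta(1+|i-\xi_s|)^\theta$, Lemma 2 of the Appendix and Jensen's inequality bound this in modulus by $C\delta(s+1)^{(\theta-1)/2}$. Summing over $s$,

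$$|m_n(j)-1|\le C\delta\,n^{(1+\theta)/2}\le Cc_0^{(1+\theta)/2},$$

which is at most $\frac12$ for $c_0$ small. □

*Proof in Case I.* Coefficients admissible for some $\alpha>\frac14$ are admissible for $\alpha=\frac14$, so we may assume $\alpha\le\frac14$. With $\delta=h^\alpha$, the range to be covered is $n\le c_0\delta^{-4}$.

Write $(S_vu)(i)=u(i+v)$ and $H=d^{-1}\sum_kS_{-e_k}$. Call the vectors $e_k-e_l$, $k\ne l$, *transversal*. By Lemma 2, $\|H^s(S_v-I)\|\le C(s+1)^{-1/2}$ for transversal $v$. All these operators commute, so splitting the power of $H$ gives, for transversal $v_1,\dots,v_p$,

$$\|H^{s-1}(S_{v_1}-I)\cdots(S_{v_p}-I)\|\le Cs^{-p/2},\qquad s\ge1,\quad p\le3. \tag{4.1}$$

*Step 1: the drift is a transversal difference, up to $O(\delta^2)$.* Let $b_k=q_k-1/d$, and let $\Phi(i)$ be the value of $\ln a$ at the centre of the cell with lowest vertex $i$. Taylor's formula gives

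$$b_k=d^{-2}\sum_l(\ln w_k-\ln w_l)+O(\delta^2),\qquad \ln w_k(i)=2^{1-d}\!\!\sum_{\zeta\in\{0,1\}^d,\ \zeta_k=0}\!\!\Phi(i-\zeta)+O(\delta^2).$$

In $\ln w_k-\ln w_l$, the cells containing both edges cancel. The other cells come in pairs that differ by $e_k-e_l$. Hence

$$b_k=\sum_{l\ne k}(S_{e_k-e_l}-I)\Phi_{kl}+O(\delta^2), \tag{4.2}$$

where $\Phi_{kl}(i)=d^{-2}2^{1-d}\sum_{\zeta_k=\zeta_l=0}\Phi(i-\zeta-e_k)$. By (2.1), $|\Phi_{kl}(i)-\Phi_{kl}(i')|\le C\delta|i-i'|^{1/4}$.

*Step 2: the induction.* We prove the property together with

$$\|(S_v^L-I)m_n\|\le Z\delta L^{1/2}\qquad\text{for all transversal }v\text{ and all }L\ge1. \tag{4.3}$$

The constant $Z\ge1$ is chosen at the end, and the constants $C$ below do not depend on it. Both statements hold for $n=0$. Assume them for all indices less than $n$. Since $H1=1$ and $\sum_kb_k=0$,

$$m_n-1=\sum_{s=1}^n\Gamma_s,\qquad \Gamma_s=\sum_{k\ge2}S_{-e_1}H^{s-1}(S_{e_1-e_k}-I)(b_k\,m_{n-s}). \tag{4.4}$$

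*Step 3: sums along lines.* Let $m=m_{n-s}$, $v=e_k-e_l$, $g=m\cdot(S_v-I)\Phi_{kl}$ and $\Sigma_L=\sum_{0\le t<L}S_v^t$. We claim that

$$\|\Sigma_Lg\|\le C\big(\delta L^{1/4}+Z\delta^2L\big). \tag{4.5}$$

Regard $m$ and $\Phi_{kl}$ as functions of $t$ on a line $i+tv$, and put $\Xi(t,t')=m(t)(\Phi_{kl}(t')-\Phi_{kl}(t))$. The sum to be bounded is $\sum_{0\le t<L}\Xi(t,t+1)$, while $|\Xi(0,L)|\le C\delta L^{1/4}$. For $t<t'<t''$, (4.3) gives

$$|\Xi(t,t')+\Xi(t',t'')-\Xi(t,t'')|=|m(t')-m(t)|\,|\Phi_{kl}(t'')-\Phi_{kl}(t')|\le CZ\delta^2(t''-t)^{3/4}.$$

Bisect $[0,L]$ repeatedly at integer points, until only unit intervals remain. At depth $p$, where $2^p<L$, at most $2^p$ intervals are split, each of length at most $2L/2^p$. As $\sum_{2^p<L}2^p(2L/2^p)^{3/4}\le CL$, we obtain (4.5).

*Step 4: conclusion.* We have the identity

$$g=L^{-1}\Sigma_Lg-(S_v-I)\,L^{-1}\sum_{0\le t<L}\Sigma_tg .$$

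Take $L=\lceil\sqrt s\,\rceil$. By (4.5), $g=g_0+(S_v-I)g_1$ with

$$s^{1/2}\|g_0\|+\|g_1\|\le C\big(\delta s^{1/8}+Z\delta^2s^{1/2}\big).$$

The remainder in (4.2), multiplied by $m$, obeys the same bound as $g_0$. Inserting this in (4.4) and using (4.1), we get, for every transversal $v$,

$$\|\Gamma_s\|\le\mu_s,\qquad\|(S_v-I)\Gamma_s\|\le\mu_ss^{-1/2},\qquad\mu_s=C\big(\delta s^{-7/8}+Z\delta^2s^{-1/2}\big).$$

Hence, for every $L\ge1$,

$$\|(S_v^L-I)\Gamma_s\|\le\mu_s\min(2,Ls^{-1/2})\le2\mu_ss^{-1/4}L^{1/2}.$$

Now sum over $s\le n\le c_0\delta^{-4}$, noting that $\sum s^{-9/8}<\infty$. For some $C_1\ge1$ independent of $Z$ and $c_0$,

$$\|m_n-1\|\le C_1\big(c_0^{1/8}+Zc_0^{1/2}\big),\qquad\|(S_v^L-I)m_n\|\le C_1\big(1+Zc_0^{1/4}\big)\,\delta L^{1/2}.$$

Choosing first $Z=2C_1$ and then $c_0$ small closes the induction. □

*Proof of Theorem 1 (1).* Let $n_0=\lfloor c_0h^{\gamma-2}\rfloor$, and let $m$ be the mean of $m_0,\dots,m_{n_0}$. Then $\frac12\le m\le\frac32$ and

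$$m-Tm=\frac{1-m_{n_0+1}}{n_0+1}\le\frac{h^{2-\gamma}}{c_0}.$$

The function $\phi=2d(1+\eta)\,m/w$ therefore satisfies $1\le\phi\le K=3(1+\eta)$ and

$$w(j)\phi(j)-\sum_kw_k(j-e_k)\,\phi(j-e_k)\le Ch^{2-\gamma}.$$

Restrict $\phi$ to the unknowns. We have $f_j\le w(j)$, and $(Ae)_j$ is the total weight of the edges joining $j$ to the boundary. Hence

$$f_j\phi_j-(E\phi)_j\le Ch^{2-\gamma}+K(Ae)_j .$$

For $\varepsilon=\ell^{-1}$ and $N$ large, $K\varepsilon\le\frac12$ and (3.2) holds with $\Delta=Ch^{3-\gamma}I$. Since $A\succeq ch^2I$ and $\gamma\ge1$, Theorem 2 gives $\nu_{\min}^{-1}\le Ch^{1-\gamma}$. By (a), $\nu_{\max}\le\ell$. □

**COROLLARY 1.** *Theorem 1 (1) remains true if $1\le a_k\le1+\eta$ everywhere, but the Hölder condition holds only inside each of the boxes cut out by finitely many hyperplanes parallel to the faces of $\Omega$. The constant $C$ then also depends on the number of hyperplanes.*

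*Proof.* Extend the coefficients of each box to $\mathbb R^d$, and use in that box the corresponding $\phi$. Let $J$ be the set of nodes within distance $2h$ of a hyperplane. Then (3.2) holds with the previous $\Delta$, increased by $Ch$ on $J$. The Cauchy–Schwarz inequality along grid lines gives $\sum_{j\in J}u_j^2\le Ch^{-1}u^tAu$, so the bound (3.3) increases only by a constant. □

## 5. Bounds valid for all strategies

Set $(Qz)(i)=\sum_kq_k(i)\,z(i+e_k)$. Let $\mathcal K\subset[0,N]^d$ be a cube with integer vertices, faces parallel to the axes and side $M\ge16$. Let $\mathcal K'$ be the concentric cube of side $M/2$. We denote by $\operatorname{dist}(\cdot)$ the distance to the complement of $\mathcal K$, and put

$$\chi(i)=\min\big(1,\max(0,\,8\operatorname{dist}(i)/M-1)\big).$$

Thus $\chi=1$ on $\mathcal K'$ and $\chi^tA\chi\le CM^{d-2}$. Finally, $\mathcal E(z)$ is the sum of $(z(i+e_k)-z(i))^2$ over the edges contained in $\mathcal K'$.

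**LEMMA 1.** *Let $|z|\le1$, and let $|z-Qz|\le1/M$ wherever $\chi\ne0$. Then, for every preconditioner (2.3), the vector $u=\chi z$ satisfies*

$$u^tAu\ge c\,\nu_{\min}(B^{-1}A)\,M^{2-d}\,\mathcal E(z)\;u^tBu .$$

*In particular, $\kappa\ge cM^{2-d}\mathcal E(z)$.*

*Proof.* Put $\mu=\nu_{\min}^{-1}$, so that $B\preceq\mu A$. We have

$$((P-F)u)_i=z(i)\,((P-F)\chi)_i+g_i,\qquad g_i=\sum_kw_k(i)\,\chi(i+e_k)\big(z(i)-z(i+e_k)\big).$$

Since $\chi$ varies by at most $8/M$ along an edge,

$$g_i=\chi(i)\,w(i)\,(z-Qz)(i)+O(1/M)=O(1/M).$$

If $g_i\neq0$, then $i\in\mathcal K$ and some $j=i+e_k$ is an unknown. In that case

$$W_{ii}^{-1}\le F_{ij}^2\,W_{ii}^{-1}\le B_{jj}\le\mu\,a_{jj}\le C\mu .$$

Consequently $u^tBu\le2\chi^tB\chi+C\mu M^{d-2}\le C\mu M^{d-2}$. On the other hand, $u^tAu\ge\mathcal E(z)$. □

The matrices $P$ and $W$ have now disappeared from the problem. It remains to find bounded, nearly $Q$-invariant functions with large energy. We write $y=i_1-i_2$ at a node, and $y=(x_1-x_2)/h$ at a point $x$.

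**Constant coefficients.** For $a_k\equiv1$, take $z=\cos(y/\sqrt M)$. Then $|z-Qz|\le1/M$, and $\mathcal E(z)\ge cM^{d-1}$ for $M$ large. Hence $\kappa\ge cM$. With $M=N$, this proves Theorem 1 (2) and (3) for $\gamma=1$, without logarithms.

From now on $\gamma>1$. We put $\sigma=c_1h^{1-\gamma/2}$, where $c_1>0$ is a small constant.

**Media with a drift.** In each case we give coefficients $a^-$ and a function $V^-$ on $\mathbb Z^d$ such that

$$QV^-=V^-,\qquad\tfrac12\le V^-\exp(-\sigma y)\le2. \tag{5.1}$$

*Case III.* Take $a_2^-=\exp\sigma$ and $a_k^-=1$ for $k\ne2$. Then $V^-=\exp(\sigma y)$ satisfies (5.1).

*Case II.* Take $a^-=1+(\exp\sigma-1)\sin^2(\pi x_2/h)$. The midpoint scheme gives the same weights as in Case III, so the same $V^-$ will do.

*Case I.* Take the laminate

$$a^-=\frac{1+t\sin(\pi x_1/h)}{1-t}, \tag{5.2}$$

with $t^2=b(2-b^2)/(2-b)$ and $b=1-\exp(-\sigma)$, so that $0<t\le C\sqrt\sigma$. Up to a common factor, the weights are $w_1=1+(-1)^{i_1}t$ and $w_k=1$ for $k\ge2$. Hence $V^-=\psi(i_1)\exp(-\sigma i_2)$ is $Q$-invariant if

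$$\psi(i_1+1)=\Big(1+\frac b{1+(-1)^{i_1}t}\Big)\psi(i_1),\qquad\psi(0)=1 .$$

Our choice of $t$ is the one for which

$$\Big(1+\frac b{1+t}\Big)\Big(1+\frac b{1-t}\Big)=(1-b)^{-2}=\exp(2\sigma).$$

Thus $\psi(i_1)\exp(-\sigma i_1)$ has period $2$, and (5.1) holds for $c_1$ small.

Exchanging the indices $1$ and $2$ gives, in each case, a medium $a^+$ with an invariant function $V^+$ satisfying $\frac12\le V^+\exp(\sigma y)\le2$.

**The herringbone pattern.** Let $r=\lceil1/\sigma\rceil$ and $R=r(5+\lceil2\ln N\rceil)$. Let $\zeta$ be the $2R$-periodic function equal to $\min(1,y/r,(R-y)/r)$ on $[0,R]$ and to $0$ on $[R,2R]$. Define on $\mathbb R^d$

$$\hat a_k=1+\zeta(y)(a_k^+-1)+\zeta(-y)(a_k^--1).$$

Given a cube $\mathcal K$ with $M\ge20R$, set

$$a_k(x)=1+\min\big(1,\,16\operatorname{dist}(x/h)/M\big)\,(\hat a_k(x)-1). \tag{5.3}$$

A function with values in $[0,\omega]$ and Lipschitz constant $C\omega/l$ has Hölder constant at most $C\omega l^{-\alpha}$. For $a_k-1$, we may take

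- in Case I, $\omega=C\sqrt{c_1}\,h^\alpha$ and $l=h$;
- in Case II, $\omega=Cc_1h^\alpha$ and $l=h$;
- in Case III, $\omega=C\sigma$ and $l=rh\ge h/\sigma$, so that $\omega l^{-\alpha}\le Cc_1^{1+\alpha}$.

The coefficients (5.3) are therefore admissible for $c_1$ small, and they are scalar in Cases I and II.

**PROPERTY 2.** *Let $N\ge N_0$ and $M\ge20R$. For all admissible coefficients that agree with (5.3) on $h\mathcal K$, every preconditioner (2.3) has*

$$\kappa\ge c\,(Mh)^2\,h^{-\gamma}/\ln N .$$

*Proof.* Consider the walk with transition probabilities $q_k$ in the medium $\hat a$. For a node $i\in[0,N]^d$, start the walk at $i$ and stop it when the sum of its coordinates equals $dN$. This takes at most $dN$ steps. Let $z(i)$ be the expectation of $(-1)^{\lfloor y/2R\rfloor}$ at the final node.

Then $|z|\le1$. Where $\chi\neq0$, the weights of $a$ and $\hat a$ agree, so that $z=Qz$ there. We claim that, for all integers $p$,

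$$(-1)^pz(i)\ge\tfrac12\qquad\text{if }y=2pR+8r\ \text{ or }\ y=2(p+1)R-8r. \tag{5.4}$$

We treat $p=0$ and $y=8r$, the argument being the same in the other cases. The value of $y$ changes by at most $1$ in each step, and for $2r\le y\le R-2r$ the transition probabilities are those of $a^+$. Apply optional stopping to the positive martingale given by $V^+$. From a node with $y=y_0$ in this range, the probability of reaching $y=2r$ before $y=R-2r$ is at most

$$4\exp(-\sigma(y_0-2r)).$$

This is less than $1/100$ for $y_0=8r$, and at most $4N^{-2}$ for $y_0=R-2r-1$. In the same way, using $V^-$, the probability of reaching $2R-2r$ before $R+2r$ from $y_0=R+2r+1$ is at most $4N^{-2}$.

To leave the strip $2r<y<2R-2r$, the walk must either reach $2r$ before its first visit to $R-2r$, or begin one of the last two crossings at some step. By the Markov property, this has probability at most $1/100+4d/N\le\frac14$. This proves (5.4).

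By (5.4), $z$ changes by at least $1$ along each segment in direction $e_1$ that joins $y=2pR-8r$ to $y=2pR+8r$. Such a segment contributes at least $1/(16r)$ to $\mathcal E(z)$. The cube $\mathcal K'$ contains at least $cM^d/R$ disjoint segments of this kind. Lemma 1 now gives

$$\kappa\ge\frac{cM^2}{rR}\ge\frac{cM^2\sigma^2}{\ln N}. \qquad\square$$

*Proof of Theorem 1 (2) and (3).* Since $\gamma>1$, we have $R\le CN^{1/2}\ln N$. For (2), apply Property 2 with $M=N$.

For (3), let $N=2^p$ with $2^j\le p<2^{j+1}$. Let $\Omega_p\subset\bar\Omega$ be the cube of side $2^{-j-1}\ge1/(2p)$ with lowest vertex $2^{-j-1}(1,\,p-2^j,\,0,\dots,0)$. These cubes have disjoint interiors, and for $p$ large, $\mathcal K=N\Omega_p$ has integer vertices and side at least $20R$.

For each large $p$, define the coefficients on $\Omega_p$ by (5.3) with $N=2^p$, and put $a_k=1$ elsewhere. The functions $a_k-1$ so assembled are nonnegative, and each vanishes outside the interior of its own cube. For $x,x'$ in different cubes it follows that

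$$|a_k(x)-a_k(x')|\le\max(a_k(x)-1,\,a_k(x')-1)\le\eta|x-x'|^\alpha .$$

The coefficients are thus admissible, and Property 2 applies with $Mh\ge1/(2p)$. □

## 6. Comparison of the strategies

Without fill-in, and with the parameter recommended in [10], Strategies no 3 and 4 read

$$p_j=\max\Big(p_j^{(0)},\ \frac{a_{jj}}{2(1-\varepsilon)}\Big), \tag{6.1}$$

with $\varepsilon=\ell^{-1}$ and $\varepsilon=0$ respectively.

**PROPERTY 3.** *Let $\alpha<1$. For either scheme and each $N\ge N_0$, there is an admissible scalar coefficient for which both strategies (6.1) give $\kappa\ge ch^{2\alpha-3}$.*

*Proof.* Let $a^-$ be the laminate (5.2), now with $t=c_1h^\alpha$. Its weights are the same in both schemes. Put $a=1+\zeta(x_1)(a^--1)$, where $\zeta=0$ for $x_1\le\frac12$, $\zeta=1$ for $x_1\ge\frac58$, and $\zeta$ is linear in between. This is admissible for $c_1$ small. We use two cubes of side $M=\lfloor N/4\rfloor$.

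The first cube touches the face $x_1=1$. At the nodes of $\mathcal K'$ with $j_1$ odd, $p_j-f_j\ge\frac12a_{jj}-f_j\ge t$. Hence $n_P(\chi)^2\ge ct^2N^d$, while $\|\chi\|_A^2\le CN^{d-2}$. By (3.1), $\nu_{\min}^{-1/2}\ge ctN-1$, so $\nu_{\min}\le Ch^{2-2\alpha}$ for $N$ large.

The second cube touches the face $x_1=0$. Let $A_0,B_0$ be the matrices obtained for $a\equiv1$. For these, $p_i\ge d/(1-\varepsilon)$ and $f_i\le d$, so $p_j^{(0)}\ge d(1+\varepsilon)$ and $p_j-p_j^{(0)}\le2d\varepsilon^2$. By (b), $B_0\preceq CA_0$. Lemma 1 with $z=\cos(y/\sqrt M)$ then gives a vector $u\ne0$, supported in the cube, with $u^tA_0u\ge cN\,u^tB_0u$.

The pivot $p_j$ depends only on the weights at the nodes $i\le j$ (componentwise). Hence $u^tBu=u^tB_0u$ and $u^tAu=u^tA_0u$, and $\nu_{\max}(B^{-1}A)\ge cN$. □

TABLE 1. *Exponents of $h^{-1}$ in the worst-case condition number.*

| $\alpha$ | $0$ | $1/8$ | $1/4$ | $1/2$ | $3/4$ |
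|---|---|---|---|---|---|
| Strategy no 2, classical upper bound ($\phi=e$) | 2 | 15/8 | 7/4 | 3/2 | 5/4 |
| Strategy no 2 and best strategy, Case I | 2 | 3/2 | 1 | 1 | 1 |
| Strategy no 2 and best strategy, Case II | 2 | 7/4 | 3/2 | 1 | 1 |
| Strategy no 2 and best strategy, Case III | 2 | 16/9 | 8/5 | 4/3 | 8/7 |
| Strategies no 3 and 4, lower bound | 3 | 11/4 | 5/2 | 2 | 3/2 |

The difference between Cases I and II has a simple origin. An oscillation of amplitude $\delta$ on the scale of the grid can be mistaken by the midpoint scheme for an anisotropy of size $\delta$. In the box scheme the first order effect is a transversal difference, by (4.2), and only the anisotropy of size $\delta^2$ of a laminate survives.

The preference for Strategy no 2 expressed in [10] thus holds in a strong form. Over each of the three classes, its worst-case condition number is within a factor $O(\ln h^{-1})$ of the best attainable in the family (2.3), and within a constant factor when $\gamma=1$. We do not know whether the logarithm is needed for $\gamma>1$.

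The negative results concern the lexicographic factorization of $A$ itself, without fill-in. They do not cover other orderings or higher order factorizations. Nor do they cover the factorization of a spectrally equivalent matrix: factoring the constant coefficient matrix instead of $A$ gives $O(h^{-1})$, with a constant that depends on the contrast.

## Appendix

**LEMMA 2.** *Let $Y$ be a sum of $s\ge0$ independent random vectors with values in $\{e_1,\dots,e_d\}$, each taking every value with probability at least $\omega>0$. Then, for $k\ne l$ and any real function $\psi$,*

$$\big(\mathbb E[\psi(Y+e_k)-\psi(Y+e_l)]\big)^2\le\frac{\mathbb E\big[\psi(Y+e_k)^2+\psi(Y+e_l)^2\big]}{\omega\,(s+1)} .$$

*Proof.* Generate each summand as follows. With probability $2\omega$ it is declared *fair*, and equals $e_k$ or $e_l$ with equal probabilities. Otherwise it is drawn from the remaining part of its law.

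Condition on the set of fair summands, $J$ in number, and on the sum $Y'$ of the others. Put $g(r)=\psi(Y'+re_k+(J+1-r)e_l)$ and $\pi_J(r)=2^{-J}\binom Jr$. The conditional expectation of the difference is

$$\sum_r\big(\pi_J(r-1)-\pi_J(r)\big)g(r)=\sum_r\pi_{J+1}(r)\,\frac{2(2r-J-1)}{J+1}\,g(r).$$

By the Cauchy–Schwarz inequality, its modulus is at most $2(J+1)^{-1/2}\big(\sum_r\pi_{J+1}(r)g(r)^2\big)^{1/2}$. Since $2\pi_{J+1}(r)=\pi_J(r-1)+\pi_J(r)$, the last sum is half the conditional expectation of $\psi(Y+e_k)^2+\psi(Y+e_l)^2$.

Finally, $J$ is binomial with parameters $s$ and $2\omega$, so $\mathbb E(J+1)^{-1}\le(2\omega(s+1))^{-1}$. A second use of the Cauchy–Schwarz inequality completes the proof. □
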